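# Uniform Quasi-Concavity in Probabilistic Constraints with Normal Mixture Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear probabilistic constraints with a random technology matrix and constant, nonzero right-hand sides. Each row is a mixture of normal distributions with finitely many nonzero covariance matrices and a random mean whose tails are lighter than all normal tails. This includes every finite mixture of nondegenerate normal distributions. Some row is assumed to have a covariance matrix of rank at least two. We determine when the row probabilities, if quasi-concave on a convex set with nonempty interior, are uniformly quasi-concave there. This happens exactly when the right-hand sides have a common sign and the rows, divided by their right-hand sides, are either identically distributed, or elliptical with a common mean and proportional covariance matrices. Prékopa, Yoda and Subasi obtained the case of nondegenerate normal rows, positive right-hand sides and a set containing a neighborhood of the origin. Examples show that neither the normal component nor the tail condition can be omitted. An application to portfolio selection is given.

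## 1 Introduction

Consider the stochastic programming problem

$$
\begin{aligned}
&\text{minimize } f(x)\\
&\text{subject to } \mathbb P(Tx\le b)\ge p,\quad x\in E,
\end{aligned}\tag{1.1}
$$

where $E\subset\mathbb R^n$ is convex, $T$ is a random matrix with rows $T_1,\dots,T_r$, and $b\in\mathbb R^r$ is constant. For independent rows the probability in (1.1) is the product of the functions

$$h_i(x)=\mathbb P(T_ix\le b_i),\qquad i=1,\dots,r.\tag{1.2}$$

For one normal row and $p\ge1/2$, convexity of the feasible set is due to Kataoka [8] and van de Panne and Popp [13]. Henrion [6] extended this to a wider class of distributions. Several normal rows were first treated by Prékopa [15]. Later papers, such as [7, 18, 9], give conditions for convexity at sufficiently large $p$. For normal mixtures, which are common models of skewed or multimodal data, even one row can produce a nonconvex set; see Dey, Mehrotra and Subramanyam [3].

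A product of quasi-concave functions need not be quasi-concave. The following notion from [16] removes this difficulty.

**Definition 1.1.** *Functions $h_1,\dots,h_r$ are comonotone on $E$ if, for all $x,y\in E$, either $h_i(x)\le h_i(y)$ for every $i$, or $h_i(x)\ge h_i(y)$ for every $i$. They are uniformly quasi-concave on the convex set $E$ if they are comonotone and each of them is quasi-concave on $E$.*

Nonnegative, uniformly quasi-concave functions have a quasi-concave product. Write $\mu_i$ and $C_i$ for the mean and the covariance matrix of $T_i^T$. The main result of Prékopa, Yoda and Subasi reads as follows.

**Theorem 1.1** ([16, Theorem 3.2])**.** *Let the rows be normal, with $C_i$ positive definite and $b_i>0$. Let each $h_i$ be quasi-concave on a convex set $E$ that contains a neighborhood of the origin. Then $h_1,\dots,h_r$ are uniformly quasi-concave on $E$ exactly when the $C_i$ are proportional and $\mu_1/b_1=\dots=\mu_r/b_r$.*

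The proof differentiates the explicit formula for $h_i$ and lets $x$ tend to the origin. We are not aware of an earlier extension to non-elliptical rows. We work with the following nonparametric class.

**Definition 1.2.** *A random vector in $\mathbb R^n$ belongs to the class $\mathcal M$ if it is distributed as*

$$W+S_J^{1/2}Z,$$

*where $Z$ is standard normal and independent of the pair $(W,J)$, the random index $J$ takes finitely many values, the matrices $S_j$ are nonzero and positive semidefinite, and*

$$\mathbb E\, e^{\lambda\|W\|^2}<\infty\quad\text{for every }\lambda>0.\tag{1.3}$$

The class contains all finite mixtures of nondegenerate normal distributions, and these approximate any density in $L^1$. It also contains the sum of a nonconstant normal vector and any independent bounded vector.

A random vector $X$ is *elliptical*, with center $m$ and scatter matrix $\Sigma$, if there is a symmetric random variable $\zeta$ such that $x^T(X-m)$ is distributed as $\sqrt{x^T\Sigma x}\,\zeta$ for every $x$. For an elliptical $X\in\mathcal M$ we take $m$ and $\Sigma$ to be the mean and the covariance matrix.

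Our main result, Theorem 3.2, concerns rows in $\mathcal M$ with $\operatorname{rank}C_1\ge2$ and $b_i\ne0$. It characterizes comonotonicity on any convex set with nonempty interior. The $b_i$ must have a common sign and, unless the vectors $T_i/b_i$ are identically distributed, all rows must be elliptical and satisfy the two conditions of Theorem 1.1. Thus ellipticity is a conclusion of the theorem, and the set may be arbitrarily small and far from the origin.

The result is related to the Cramér–Wold theorem [2], by which the probabilities of half-spaces determine a distribution. See [5] for a version for elliptical distributions and [10] for related questions on half-space depth. In those results the values of the probabilities are given. Here only their order is given, and only for an open family of half-spaces.

Section 2 studies the distribution functions of normal mixtures as entire functions. Section 3 contains the main theorem and examples concerning its hypotheses. Section 4 applies it to a multi-period portfolio problem.

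## 2 Preliminary Results

Let $\Phi$ be the standard normal c.d.f., extended to an entire function. The letter $K$ denotes a constant that may change from line to line. Let $\mathcal F$ be the set of c.d.f.'s of the one-dimensional members of $\mathcal M$. Each $F\in\mathcal F$ is a finite sum

$$F=\sum_j F_j,\qquad F_j(t)=\int\Phi\big(\sqrt{2a_j}\,(t-m)\big)\,d\nu_j(m).\tag{2.1}$$

Here $a_j>0$, the measures $\nu_j$ have masses $c_j$ with $\sum_j c_j=1$, and $\int e^{\lambda m^2}d\nu_j<\infty$ for all $\lambda$. Note that $F'>0$ on $\mathbb R$.

Let $\mathcal R_+$ be the algebra of entire functions $R$ such that, for every $\varepsilon>0$, the function $|R(t)|e^{-\varepsilon|t|^2}$ is bounded on $\operatorname{Re}t\ge0$. Define $\mathcal R_-$ in the same way with $\operatorname{Re}t\le0$.

**Lemma 2.1.** *The functions $F_j$ in (2.1) are entire, $|F_j(t)|\le Ke^{a_j|t|^2}$, and*

$$e^{a_jt^2}(c_j-F_j(t))\in\mathcal R_+,\qquad e^{a_jt^2}F_j(t)\in\mathcal R_-.$$

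*In particular, for some $\delta>0$ we have $|1-F(t)|\le Ke^{-\delta|t|^2}$ when $|\arg t|\le\pi/5$, and $|F(t)|\le Ke^{-\delta|t|^2}$ when $|\arg(-t)|\le\pi/5$.*

*Proof.* The formula

$$1-\Phi(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-zs-s^2/2}\,ds$$

gives $|1-\Phi(z)|\le|e^{-z^2/2}|$ for $\operatorname{Re}z\ge0$. Since $\Phi(z)+\Phi(-z)=1$, we have for all complex $z$

$$|1-\Phi(z)|\le|e^{-z^2/2}|+\mathbf 1_{\{\operatorname{Re}z<0\}}.\tag{2.2}$$

Take $z=\sqrt{2a_j}(t-m)$. Then $|e^{-z^2/2}|\le e^{a_j|t|^2}$, so $F_j$ is entire and has the stated growth.

Let $\operatorname{Re}t\ge0$. If $m>\operatorname{Re}t$, then $|e^{a_jt^2}|\le e^{a_jm^2}$. Hence (2.2) yields

$$|e^{a_jt^2}(c_j-F_j(t))|\le\int\big(e^{2a_j|m||t|}+e^{a_jm^2}\big)\,d\nu_j(m).$$

Membership in $\mathcal R_+$ follows from $2a_j|m||t|\le\varepsilon|t|^2+a_j^2m^2/\varepsilon$. Reflection gives the assertion about $\mathcal R_-$. The last two estimates hold because $\operatorname{Re}t^2\ge|t|^2\cos(2\pi/5)$ in both sectors. □

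The next lemma is a half-plane form of Borel's classical theorem on the independence of exponentials.

**Lemma 2.2.** *(a) If $R\in\mathcal R_+$ and $|R(t)|\le Ke^{-\delta t^2}$ for all $t\ge0$, where $\delta>0$, then $R\equiv0$.*

*(b) Let $\lambda_1<\dots<\lambda_N$, and let $R_1,\dots,R_N$ all lie in $\mathcal R_+$ or all lie in $\mathcal R_-$. If $\sum_l e^{-\lambda_lt^2}R_l(t)\equiv0$, then every $R_l\equiv0$.*

*Proof.* (a) For $\operatorname{Im}z\ge0$ put $k(z)=R(\sqrt z)\,e^{(\delta/2+\mathrm i)z}$, with $\sqrt z$ in the first quadrant. This function is holomorphic in the open half-plane, continuous up to the boundary, and of exponential type. It is bounded on the positive imaginary axis, and $|k(x)|\le Ke^{-\delta|x|/4}$ for real $x$. The Phragmén–Lindelöf theorem, applied in each of the two quadrants, shows that $k$ is bounded.

A bounded function of this kind that is not identically zero satisfies $\int\log|k(x)|\,(1+x^2)^{-1}dx>-\infty$ (see [1, Chapter 6]). Here the integral is $-\infty$, so $k\equiv0$.

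(b) By reflection it suffices to treat $\mathcal R_+$. The function $R_1=-\sum_{l>1}e^{-(\lambda_l-\lambda_1)t^2}R_l$ satisfies the hypothesis of (a), so it vanishes. Now use induction. □

We next show that distinct members of $\mathcal F$ are algebraically independent. The proof rescales the exponential terms first in one half-plane and then in the other. It is modeled on the use of the exponential torus and the Stokes phenomenon in differential Galois theory [17], but needs no result of that theory.

**Lemma 2.3.** *Let $F,G\in\mathcal F$. If $P(F,G)\equiv0$ for a nonzero polynomial $P\in\mathbb C[y_1,y_2]$, then $F=G$.*

*Proof.* Let $f_1,\dots,f_N$ be entire functions and $\lambda_1,\dots,\lambda_N$ real numbers such that the functions $e^{\lambda_lt^2}f_l$ all lie in $\mathcal R_+$ or all lie in $\mathcal R_-$. We claim that for every polynomial $Q$ and every real $s$,

$$Q(f_1,\dots,f_N)\equiv0\quad\Longrightarrow\quad Q(e^{s\lambda_1}f_1,\dots,e^{s\lambda_N}f_N)\equiv0.\tag{2.3}$$

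Give the $l$-th variable the weight $\lambda_l$, and write $Q=\sum_\lambda Q_\lambda$, where $Q_\lambda$ collects the monomials of total weight $\lambda$. The functions $e^{\lambda t^2}Q_\lambda(f_1,\dots,f_N)$ lie in the algebra in question. By Lemma 2.2(b), each $Q_\lambda(f_1,\dots,f_N)$ vanishes. Multiplying by $e^{s\lambda}$ and summing proves (2.3).

Choose $P\ne0$ of least total degree with $P(F,G)\equiv0$. Write $F=\sum F_j$ and $G=\sum G_l$ as in (2.1), with parameters $a_j,c_j$ and $a'_l,c'_l$. Then

$$P\Big(1-\sum_j(c_j-F_j),\ 1-\sum_l(c'_l-G_l)\Big)\equiv0.$$

Apply (2.3) in $\mathcal R_+$ to the functions $c_j-F_j$ and $c'_l-G_l$, with $s=-1$. We obtain

$$P\Big(\alpha+\sum_je^{-a_j}F_j,\ \beta+\sum_le^{-a'_l}G_l\Big)\equiv0,$$

where $\alpha=1-\sum_j c_je^{-a_j}>0$ and $\beta=1-\sum_l c'_le^{-a'_l}>0$. Apply (2.3) to this identity, now in $\mathcal R_-$, to the functions $F_j$ and $G_l$, with $s=1$. The result is

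$$P(\alpha+F,\ \beta+G)\equiv0.$$

The polynomial $P(y_1+\alpha,y_2+\beta)-P(y_1,y_2)$ therefore vanishes on $(F,G)$. Its degree is lower than that of $P$, so it is zero. Thus $P$ is periodic, and hence constant, on every line with direction $(\alpha,\beta)$. This means that $P$ is a nonzero polynomial in $\beta y_1-\alpha y_2$.

Consequently $\beta F-\alpha G$ takes finitely many values and is constant. Letting $t\to-\infty$ shows that the constant is $0$. Letting $t\to+\infty$ then gives $\alpha=\beta$. □

Write $M(\rho,f)=\max_{|z|=\rho}|f(z)|$. We use two classical theorems.

**Theorem 2.4.** *(a) (Pólya [14]) There is a constant $c>0$ such that, for entire $A$ and $w$ with $w(0)=0$,*

$$M(\rho,A\circ w)\ge M\big(cM(\rho/2,w),A\big),\qquad\rho>0.$$

*(b) (Wiman; see [1, Chapter 3]) A nonconstant entire function $A$ of order less than $1/2$ satisfies $\limsup_{\rho\to\infty}\min_{|z|=\rho}|A(z)|=\infty$.*

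Arguments of the following kind are familiar in the factorization theory of entire functions. Ozawa [12] uses Wiman's theorem for this purpose, and Niino [11] treats certain integrals of exponential functions.

**Lemma 2.5.** *Let $F\in\mathcal F$ and $F=A\circ w$, where $A$ and $w$ are entire and $A$ is not a polynomial. Then $w$ is a polynomial of degree one.*

*Proof.* The function $w$ is nonconstant, and after translating the argument of $A$ we may assume $w(0)=0$. The function $s(\rho)=cM(\rho/2,w)$ increases continuously to infinity. By Theorem 2.4(a) and Lemma 2.1,

$$\log M(s(\rho),A)\le K\rho^2\quad\text{for large }\rho.\tag{2.4}$$

Since $A$ is not a polynomial, $\log M(s,A)/\log s\to\infty$. Hence $\log s(\rho)=o(\rho^2)$, and so $w\in\mathcal R_+$.

Suppose that $w$ is not a polynomial. Then $\log s(\rho)/\log\rho\to\infty$, and (2.4) shows that $A$ has order zero. By Theorem 2.4(b), $|A|>1$ on some circle centered at $0$. We have $w(0)=0$ and $0<A(w(t))<1$ for real $t$, so the curve $w([0,\infty))$ stays inside this circle.

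The set of limit points of $w(t)$ as $t\to+\infty$ is then nonempty and connected, and it lies in the discrete set $A^{-1}(1)$. It is therefore a single point $z_*$. If $k$ is the order of the zero of $A-1$ at $z_*$, then for large $t$

$$|w(t)-z_*|^k\le K(1-F(t))\le Ke^{-\delta t^2}.$$

Lemma 2.2(a) gives $w\equiv z_*$, a contradiction. Thus $w$ is a polynomial, say of degree $d$.

Suppose that $d\ge2$. Near infinity $w$ is a constant multiple of $v^d$, where $v(t)=t+O(1)$ is conformal. Put $\omega=\exp(2\pi\mathrm i\lfloor d/2\rfloor/d)$ and $t^*=v^{-1}(\omega v(t))$. For large $|t|$,

$$t^*=\omega t+O(1),\qquad w(t^*)=w(t),\qquad F(t^*)=F(t).$$

Let $\theta=0$ if $d$ is even and $\theta=\pi/(2d)$ if $d$ is odd, so that $\theta\le\pi/6$. If $t\to\infty$ along the ray $\arg t=\theta$, then $\arg t^*\to\pi-\theta$. Lemma 2.1 gives $F(t)\to1$ and $F(t^*)\to0$, which is impossible. Hence $d=1$. □

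The last lemma produces such factorizations. Its proof is the classical uniformization argument, as used for Picard's theorem on parametrizations of algebraic curves.

**Lemma 2.6.** *Let $\gamma_0,\gamma_1:\mathbb C\to\mathbb C^2$ have nonconstant entire coordinates. Suppose that $\gamma_0=\gamma_1\circ\varphi$ on a disc $\Delta$, with $\varphi$ holomorphic on $\Delta$. Then there are a holomorphic map $\Gamma:\mathbb C\to\mathbb C^2$ and entire functions $w_0,w_1$ such that*

$$\gamma_0=\Gamma\circ w_0,\qquad\gamma_1=\Gamma\circ w_1,\qquad w_0=w_1\circ\varphi\ \text{ on }\Delta.$$

*Proof.* We recall Weierstrass's construction of an analytic configuration [19, §§2–3]. A holomorphic germ $\gamma:(\mathbb C,t)\to\mathbb C^2$ with nonconstant coordinates factors as $\gamma=\eta\circ\tau$, where $\tau:(\mathbb C,t)\to(\mathbb C,0)$ is holomorphic and $\eta:(\mathbb C,0)\to\mathbb C^2$ is holomorphic and injective. The germ $\eta$ is unique up to a biholomorphic change of parameter.

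Let $\mathcal S$ be the set of classes $[\eta]$ of such injective germs. With the local parametrizations $z\mapsto[\eta(z+\cdot)]$, each connected component of $\mathcal S$ is a Riemann surface. The map $\iota([\eta])=\eta(0)$ is holomorphic and nonconstant on each component.

For $k=0,1$, let $f_k(t)\in\mathcal S$ be the class attached to the germ of $\gamma_k$ at $t$. In the local parameter $f_k$ is the function $\tau$, so it is holomorphic, and $\gamma_k=\iota\circ f_k$. Uniqueness of the factorization gives $f_0=f_1\circ\varphi$ on $\Delta$. Hence $f_0$ and $f_1$ map $\mathbb C$ into the same component $\mathcal S_0$.

The universal covering surface of $\mathcal S_0$ is the sphere, the disc or the plane. The sphere is excluded because $\iota$ is nonconstant. The disc is excluded by Liouville's theorem, applied to a lift of $f_0$. So there is a holomorphic covering map $\Pi:\mathbb C\to\mathcal S_0$.

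Fix $t_0\in\Delta$ and choose lifts $w_k$ of $f_k$ with $w_0(t_0)=w_1(\varphi(t_0))$. By uniqueness of lifts, $w_0=w_1\circ\varphi$ on $\Delta$. Take $\Gamma=\iota\circ\Pi$. □

## 3 The Main Result

The lemmas of Section 2 combine into a statement about distributions on the line.

**Theorem 3.1.** *Let $F,G,\tilde F,\tilde G\in\mathcal F$, and suppose that $G\circ F^{-1}=\tilde G\circ\tilde F^{-1}$ on a nonempty open subinterval of $(0,1)$. Then either $F=G$ and $\tilde F=\tilde G$, or there is an increasing affine function $\varphi$ with $F=\tilde F\circ\varphi$ and $G=\tilde G\circ\varphi$.*

*Proof.* Members of $\mathcal F$ are real-analytic diffeomorphisms of $\mathbb R$ onto $(0,1)$. The assumed identity therefore holds on all of $(0,1)$. The increasing real-analytic function $\varphi=\tilde F^{-1}\circ F$ satisfies $(F,G)=(\tilde F,\tilde G)\circ\varphi$ on $\mathbb R$, and hence on a complex disc about $0$. Lemma 2.6 gives entire functions $A,B,w_0,w_1$ with

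$$(F,G)=(A,B)\circ w_0,\qquad(\tilde F,\tilde G)=(A,B)\circ w_1,$$

and $w_0=w_1\circ\varphi$ near $0$.

If $A$ and $B$ are both polynomials, then $P(A,B)\equiv0$ for some nonzero polynomial $P$. Lemma 2.3 gives $F=G$ and $\tilde F=\tilde G$.

Otherwise Lemma 2.5 shows that $w_0$ and $w_1$ are polynomials of degree one. Then $\varphi=w_1^{-1}\circ w_0$ is affine near $0$, and by analyticity on all of $\mathbb R$. □

We can now prove the main theorem. It involves only the marginal distributions of the rows, so independence is not assumed.

**Theorem 3.2.** *Let $T_1^T,\dots,T_r^T\in\mathcal M$, let $\operatorname{rank}C_1\ge2$, and let all $b_i\ne0$. Let $E\subset\mathbb R^n$ be convex with nonempty interior. The functions (1.2) are comonotone on $E$ if and only if the $b_i$ have the same sign and at least one of the following holds:*

*(i) $T_1/b_1,\dots,T_r/b_r$ have the same distribution;*

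*(ii) every row is elliptical, the matrices $C_i$ are positive multiples of $C_1$, and*

$$\frac{\mu_1}{b_1}=\dots=\frac{\mu_r}{b_r}.$$

*The functions are uniformly quasi-concave on $E$ if and only if, in addition, $h_1$ is quasi-concave on $E$. In case (ii) this additional condition holds whenever $E\subset\{x\mid h_1(x)\ge1/2\}$.*

*Proof.* **Sufficiency.** Let the $b_i$ have the same sign. In case (i) the functions $h_i$ coincide. In case (ii) define

$$g(x)=\frac{b_1-\mu_1^Tx}{\sqrt{x^TC_1x}}.$$

When $x^TC_1x=0$, set $g(x)=+\infty$ if $\mu_1^Tx\le b_1$, and $g(x)=-\infty$ otherwise. Write $C_i=\sigma_i^2C_1$ with $\sigma_i>0$, and put $\kappa_i=b_i/(b_1\sigma_i)>0$.

Let $H_i$ be the c.d.f. of the variable $\zeta$ belonging to the $i$-th row. Taking a projection in a generic direction shows that $H_i\in\mathcal F$. Thus $H_i$ is an increasing bijection of $[-\infty,\infty]$ onto $[0,1]$, and

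$$h_i(x)=H_i(\kappa_ig(x)),\qquad x\in\mathbb R^n.\tag{3.1}$$

In both cases each $h_i$ is an increasing function of $h_1$. So the functions are comonotone on $\mathbb R^n$, and all are quasi-concave on $E$ if $h_1$ is.

In case (ii) we have $\{h_1\ge1/2\}=\{g\ge0\}$. As in [8, 13], for $0\le s<\infty$ the set

$$\{x\mid g(x)\ge s\}=\{x\mid\mu_1^Tx+s\sqrt{x^TC_1x}\le b_1\}\tag{3.2}$$

is convex. This proves the last assertion.

**Necessity.** Suppose that the $h_i$ are comonotone on $E$. Fix $i\ge2$ and put $X=T_1^T/b_1$ and $Y=T_i^T/b_i$. Both vectors belong to $\mathcal M$.

*Step 1: the signs.* The kernels of the matrices $S_j$ belonging to $X$ and $Y$ are finitely many proper subspaces. Choose an interior point $u_0$ of $E$ outside their union. Then choose an open ball $U$ about $u_0$ that misses this union, and an open interval $I\subset(0,\infty)$ containing $1$, such that $u/t\in E$ for $(u,t)\in U\times I$. For $u\in U$ the functions

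$$F_u(t)=\mathbb P(u^TX\le t),\qquad G_u(t)=\mathbb P(u^TY\le t)$$

belong to $\mathcal F$. They are jointly continuous in $(u,t)$, by dominated convergence.

For $t\in I$ we have $h_1(u/t)=F_u(t)$ if $b_1>0$, and $h_1(u/t)=1-F_u(t)$ if $b_1<0$. The same holds for $h_i$, $G_u$ and $b_i$. Since $F_u$ and $G_u$ are strictly increasing, $b_1$ and $b_i$ have the same sign. For either sign, $F_u(t)$ and $G_u(t)$ are comonotone functions of $(u,t)\in U\times I$.

*Step 2: reduction to the line.* After shrinking $U$ about $u_0$, there is a nonempty open interval $I'$ contained in $F_u(I)$ for every $u\in U$. Let $p\in I'$ and $u,v\in U$, and put $t=F_u^{-1}(p)$ and $s=F_v^{-1}(p)$. If $G_u(t)<G_v(s)$, then for $t'$ slightly larger than $t$

$$F_u(t')>F_v(s),\qquad G_u(t')<G_v(s),$$

contrary to comonotonicity. The opposite inequality is excluded by symmetry. Hence

$$G_u\circ F_u^{-1}=G_{u_0}\circ F_{u_0}^{-1}\quad\text{on }I',\qquad u\in U,$$

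and Theorem 3.1 applies for each $u\in U$.

*Step 3: the case $F_{u_0}=G_{u_0}$.* Either alternative of Theorem 3.1 gives $F_u=G_u$ for $u\in U$. For each $k$, the polynomials $\mathbb E(u^TX)^k$ and $\mathbb E(u^TY)^k$ agree on $U$, and so on $\mathbb R^n$. All moment generating functions here are finite, so moments determine distributions. By the Cramér–Wold theorem, $X$ and $Y$ have the same distribution.

*Step 4: the case $F_{u_0}\ne G_{u_0}$.* Now the second alternative of Theorem 3.1 holds for every $u\in U$. Put $\xi=u_0^TX$ and $\eta=u_0^TY$. There are numbers $a(u)>0$ and $c(u)$ with

$$u^TX\overset d=a(u)\xi+c(u),\qquad u^TY\overset d=a(u)\eta+c(u),\qquad u\in U.\tag{3.3}$$

What follows is a local form of the known fact that projections of a single type, with finite variance, force ellipticity (compare Eaton [4]).

Let $q(u)=\operatorname{Var}(u^TX)$. This quadratic form is positive semidefinite of rank at least two. It vanishes on no hyperplane, so it is irreducible over $\mathbb R$. Consequently:

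$(*)$ If $k$ is odd and a real polynomial $Q$ equals $\lambda q^{k/2}$ on $U$, then $\lambda=0$ and $Q=0$.

Indeed, $Q^2=\lambda^2q^k$ as polynomials, and an irreducible factor of a nonzero square has even multiplicity.

Let $\sigma^2=\operatorname{Var}\xi$ and $\zeta=(\xi-\mathbb E\xi)/\sigma$. From (3.3) we get $a(u)=\sqrt{q(u)}/\sigma$ and, for $u\in U$,

$$\operatorname{Var}(u^TY)=\frac{\operatorname{Var}\eta}{\sigma^2}\,q(u),\qquad u^T(\mathbb EY-\mathbb EX)=\frac{\mathbb E\eta-\mathbb E\xi}{\sigma}\sqrt{q(u)}.$$

The first identity shows that the two covariance matrices are positive multiples of each other. The second, together with $(*)$, gives $\mathbb EX=\mathbb EY$. Moreover,

$$\mathbb E\big(u^T(X-\mathbb EX)\big)^k=q(u)^{k/2}\,\mathbb E\zeta^k,\qquad u\in U,\ k\ge1.\tag{3.4}$$

By $(*)$ the odd moments of $\zeta$ vanish, so $\zeta$ is symmetric. Both sides of (3.4) are now polynomials for every $k$, and the identity extends to all $u\in\mathbb R^n$. Thus $u^T(X-\mathbb EX)$ is distributed as $\sqrt{q(u)}\,\zeta$ for all $u$, and $X$ is elliptical. The same argument applies to $Y$.

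*Step 5: all rows.* If Step 3 applies for every $i$, then (i) holds. Otherwise Step 4 applies for some $i$, and $T_1$ is elliptical. Each $T_j/b_j$ either has the distribution of $T_1/b_1$, or is elliptical with the same mean and a proportional covariance matrix. Hence (ii) holds. □

Normal rows are elliptical, and for them (i) implies (ii). For $n\ge2$, Theorem 1.1 is therefore a special case of Theorem 3.2. For finite mixtures, condition (ii) can be read from the parameters.

**Corollary 3.3.** *Let $n\ge2$, let all $b_i\neq0$, and let each row be a finite mixture of nondegenerate normal distributions. Suppose that each $h_i$ is quasi-concave on a convex set $E$ with nonempty interior. Then the $h_i$ are uniformly quasi-concave on $E$ if and only if the $b_i$ have the same sign and one of the following holds: the mixtures $T_i/b_i$ have the same distribution, or all components of all these mixtures have the same mean and proportional covariance matrices.*

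*Proof.* The last condition clearly implies (ii). Conversely, under (ii) one affine change of coordinates makes all the vectors $T_i^T/b_i$ rotation invariant. A finite normal mixture determines its set of components (Yakowitz and Spragins [20]). The connected group $SO(n)$ acts continuously on this finite set, so it fixes each component. Every component then has mean zero and a scalar covariance matrix. □

**Remark 3.4.** Theorem 3.2 remains true if some rows, instead of belonging to $\mathcal M$, are elliptical with center $\mu_i$, nonzero scatter matrix $C_i$, and a variable $\zeta$ whose c.d.f. is continuous and strictly increasing on $\mathbb R$. Student and Cauchy rows are examples. Sufficiency is proved as before. For necessity, replace each such row by a normal row with mean $\mu_i$ and covariance matrix $C_i$. This composes $h_i$ with an increasing bijection of $[0,1]$, so it preserves comonotonicity. The new system has a normal row, so (i) implies (ii) for it. Finally, (ii) for the new system gives (ii) for the original one.

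We now show that the rank condition, the normal component and the tail condition cannot be omitted. In all three examples $r=2$ and $b_1=b_2=1$, and $e_1$ is the first unit vector.

**Example 3.5 (rank one).** Let $T_i=\xi_ie_1^T$, where $\xi_i$ is normal with mean $m_i$ and variance $1$, and $m_1\ne m_2$. On $\{x_1>0\}$ the functions $h_i(x)=\Phi(1/x_1-m_i)$ are uniformly quasi-concave. Neither (i) nor (ii) holds.

**Example 3.6 (no normal component).** Let $\Theta$ be uniform on the unit sphere of $\mathbb R^3$, so that $u^T\Theta$ is uniform on $[-1,1]$ for every unit vector $u$. Let $\rho_1=2$. Let $\rho_2$ be independent of $\Theta$ and equal to $1$ or $4$ with probabilities $1/3$ and $2/3$. Since $\mathbb E\rho_i^{-1}=1/2$,

$$\mathbb P(\rho_iu^T\Theta\le t)=\tfrac12+\tfrac t4,\qquad|t|\le1,\ i=1,2.$$

Let $T_i^T$ be the equal mixture of the distribution of $\rho_i\Theta$ and the point mass at $e_1/2$. For $\|x\|\ge1$ we have $h_1(x)=h_2(x)\le7/8$. For $\|x\|\le1$ both functions are at least $7/8$ and are nonincreasing functions of $\|x\|$. So they are comonotone on $\mathbb R^3$ and uniformly quasi-concave on the unit ball.

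The rows are bounded and have different distributions. They are not elliptical, since their only atom differs from their mean $e_1/4$.

**Example 3.7 (no tail condition).** In $\mathbb R^3$ let $X=Z+V+\sigma e_1$, with independent terms. Here $Z$ is standard normal, $V$ has the Cauchy density $\pi^{-2}(1+\|y\|^2)^{-2}$, and $\sigma=\pm1$ with equal probabilities. The characteristic function of $X$ is $e^{-\|x\|^2/2-\|x\|}\cos x_1$. Its zero set consists of parallel planes. For an elliptical vector with a density, the zero set is a union of ellipsoids, so $X$ is not elliptical.

Let $H$ be the c.d.f. of $Z_1+V_1$, and put

$$F(s,t)=\tfrac12\big(H(t-s)+H(t+s)\big),\qquad D(p)=(2p-1)p^5(1-p)^5,\qquad L=D\circ F.$$

Then $\mathbb P(u^TX\le t)=F(u_1,t)$ for unit vectors $u$. We construct a vector $Y$, also with a normal component, whose projections have the c.d.f.'s $F+\varepsilon L$.

Integrating (2.2) against the Cauchy distribution gives, for complex $s,t$ with $|s|\le2$,

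$$|L(s,t)|\le Ke^{K(\operatorname{Im}t)^2}(1+|\operatorname{Re}t|)^{-5}.$$

For small $\delta\in(0,1)$ we may therefore define $\tilde L(s,t)=\mathbb E\,L(s,t+\mathrm i\delta Z_1)$. The mean value property gives

$$\mathbb E\,\tilde L(s,t+\delta Z_2)=L(s,t).\tag{3.5}$$

On $[-1,1]\times\mathbb R$ the function $\tilde L$ is real, even in $s$ and odd in $t$. By Cauchy's estimates, it and each of its derivatives are $O((1+|t|)^{-5})$ there. Hence

$$\chi(\omega u)=\int e^{\mathrm i\omega t}\,\partial_t\tilde L(u_1,t)\,dt,\qquad\omega\in\mathbb R,\ \|u\|=1,$$

defines a continuous integrable function on $\mathbb R^3$ with $\chi(0)=0$. In polar coordinates its inverse Fourier transform is

$$k(y)=-\frac1{8\pi^2}\int_{\|u\|=1}\partial_t^3\tilde L(u_1,u^Ty)\,du.$$

We claim that $|k(y)|\le K(1+\|y\|)^{-4}$. Write $y=\rho e$ with $\|e\|=1$ and $\rho\ge1$. Let $\ell(s,t)$ be the average of $\tilde L(u_1,t)$ over the circle of unit vectors with $u^Te=s$. Then $k(y)$ is a constant multiple of $\int_{-1}^1(\partial_t^3\ell)(s,\rho s)\,ds$. The range $|s|>1/2$ contributes $O(\rho^{-5})$. For $|s|\le1/2$, Taylor's formula gives, uniformly in $e$,

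$$\partial_t^3\ell(s,t)=\sum_{j=0}^2s^j\ell_j'''(t)+O\big(|s|^3(1+|t|)^{-5}\big),\qquad\ell_j=\frac{\partial_s^j\ell(0,\cdot)}{j!}.$$

Since $\int_{\mathbb R}t^j\ell_j'''(t)\,dt=0$ for $j\le2$, the three terms contribute $O(\rho^{-5})$. The remainder contributes $O(\rho^{-4})$, which proves the claim. So $k$ is integrable, $\int k=0$, and the integral of $k$ over $\{u^Ty\le t\}$ equals $\tilde L(u_1,t)$.

In distribution, $X=\delta Z+W'$, where $W'$ is independent of $Z$ and has a density $f(y)\ge c(1+\|y\|)^{-4}$ with $c>0$. For small $\varepsilon>0$, the function $f+\varepsilon k$ is a probability density and $p+\varepsilon D(p)$ is increasing on $[0,1]$. Let $Y=\delta Z+W''$, where $W''$ is independent of $Z$ and has this density. For $T_1=X^T$ and $T_2=Y^T$, (3.5) gives

$$h_2=h_1+\varepsilon D(h_1).$$

Thus $h_1$ and $h_2$ are distinct and comonotone on $\mathbb R^3$, although $T_1$ is not elliptical.

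They are also uniformly quasi-concave on a small ball. Take a point of the compact set $\{h_1\ge3/4\}$ farthest from the origin. There $\nabla h_1\ne0$, and the Hessian of $h_1$ is negative definite on the tangent plane. Hence $-e^{-\lambda h_1}$ is concave near that point for large $\lambda$.

These examples do not show that (1.3) is the weakest possible tail condition. We leave open whether exponential moments of $W$ suffice, and whether infinitely many matrices $S_j$ can be allowed.

## 4 Application in Portfolio Optimization

Let $T_1,\dots,T_r$ be the independent loss vectors of $n\ge2$ assets in $r$ periods. In each period the market is in one of finitely many regimes, and within a regime the losses have a nondegenerate normal distribution. The loss limit in period $i$ is $b_iv$, where the numbers $b_i>0$ are fixed and $v$ is a decision variable. For $1/2\le p<1$, consider the following version of the models in [8, 16]:

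$$
\begin{aligned}
&\text{minimize } v\\
&\text{subject to } \prod_{i=1}^r\mathbb P(T_ix\le b_iv)\ge p,\qquad\sum_{j=1}^nx_j=1,\quad x\ge0,\quad v>0.
\end{aligned}\tag{4.1}
$$

With $y=x/v$, this amounts to maximizing $\sum_jy_j$ subject to $\prod_ih_i(y)\ge p$, $y\ge0$ and $y\ne0$. The nonnegative orthant contains no neighborhood of the origin. So even for normal losses, Theorem 1.1 gives no necessary condition for uniform quasi-concavity on subsets of it. Theorem 3.2 applies to every convex subset with an interior point, and it leaves two possibilities.

In case (i), the joint constraint is the one-period constraint $\mathbb P(T_1x\le b_1v)\ge p^{1/r}$. The model in [16, Section 4] is of this kind, since its means, standard deviations and loss limits all grow by the same factor.

In case (ii), let $s_p$ be the unique solution of $\prod_iH_i(\kappa_is)=p$. It is nonnegative because $H_i(0)=1/2$. By (3.1) and (3.2), the joint constraint is the second-order cone constraint

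$$\mu_1^Tx+s_p\sqrt{x^TC_1x}\le b_1v.$$

Here the number of regimes, their probabilities and their overall volatility levels may change freely between periods. By Corollary 3.3, however, the scaled mean and the shape of the covariance matrix must be the same in all regimes.

**Numerical Example.** Let $n=r=2$ and $b_1=b_2=1$, and let

$$T_1^T\sim N(0,5I),\qquad T_2^T\sim\tfrac12N\big(0,\operatorname{diag}(1,9)\big)+\tfrac12N\big(0,\operatorname{diag}(9,1)\big).$$

Both rows have mean zero and covariance matrix $5I$, so the two moment conditions of Theorem 1.1 hold. Nevertheless, the two periods rank the decisions in Table 1 in opposite order.

| $x$ | $v$ | $h_1(x/v)$ | $h_2(x/v)$ |
|---|---|---|---|
| $(1,0)$ | $5$ | $\Phi(\sqrt5)\approx0.987$ | $\frac12\Phi(5)+\frac12\Phi(5/3)\approx0.976$ |
| $(\frac12,\frac12)$ | $10/3$ | $\Phi(2\sqrt{10}/3)\approx0.982$ | $\Phi(2\sqrt{10}/3)\approx0.982$ |

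Table 1: Probabilities of staying within the loss limit

The rows have different distributions and $T_2$ is not elliptical. By Theorem 3.2, such a reversal therefore occurs in every nonempty open set of vectors $y=x/v$.
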